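# Weighted Finite-Memory Automata Are Characterized by Subexponential Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ assign an element of a field to each string over an infinite alphabet, and suppose that renaming the symbols does not change $f$. Restrict $f$ to $N$ symbols and count the states of a smallest weighted automaton for the restriction. We prove that, for nonzero $f$, only two things can happen. Either this number is $\Theta(N^k)$ for an integer $k$, and $f$ is computed by a weighted finite-memory automaton that remembers $k$ symbols, or it is at least $2^N/N^2$ for infinitely many $N$. The theorem holds over every field, and the second bound is optimal up to the factor $N^2$.

The finite automata need not be symmetric, and those for different $N$ need not be related. Consequently, a language closed under renaming has a weighted finite-memory automaton as soon as its restrictions have unambiguous automata of subexponential size, or two-party protocols with fewer than $N-2\log_2N$ bits. This determines the reach of Sakamoto's method of learning through finite alphabets. We also show that a language with weighted finite-memory automata in two different positive characteristics has one over every field, and that the characterization fails for nondeterministic automata.

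## 1 Introduction

Angluin [2] showed that a regular language can be learned from membership and equivalence queries in time polynomial in the size of its minimum automaton and the length of the counterexamples. The same holds for automata with weights in a field [4]. These include deterministic and unambiguous automata, and their minimum size is the rank of the Hankel matrix of the target [7], [10].

For infinite alphabets, the basic model is the finite-memory automaton of Kaminski and Francez [12]. It stores input symbols in finitely many windows and compares them only for equality. Sakamoto [17] gave the first learning algorithm for such automata. He considered *simple* deterministic automata, whose windows are initially empty, so that their languages are invariant under renaming. His method is to restrict the target to a finite alphabet, learn a finite automaton there, and convert it into a finite-memory automaton. The running time is measured by the size of the finite automaton.

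The first two steps make sense for any invariant target. For which targets are they efficient? One would expect the answer to go far beyond finite-memory automata. An automaton over $N$ symbols may order the symbols, add them or hash them, and a new construction may be used for each $N$. With $1.9^N$ states it could store about $N/\log_2N$ symbols.

We show that for weighted automata this freedom gives no new targets. Write $\mathrm{rk}_f(N)$ for the size of a minimum weighted automaton for the restriction of $f$ to $N$ symbols. Our main result, Theorem 3, is the following dichotomy for every nonzero invariant $f$ over any field.

- Either $f$ is computed by a weighted finite-memory automaton, and $\mathrm{rk}_f(N)=\Theta(N^k)$, where $k$ is exactly the number of symbols that must be remembered;
- or $\mathrm{rk}_f(N)$ outgrows every polynomial, and $\mathrm{rk}_f(N)\ge 2^N/N^2$ for infinitely many $N$.

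Thus a purely numerical condition forces the existence of a single machine with a fixed number of windows.

The closest earlier characterizations assume finiteness up to symmetry. This is so for the Myhill–Nerode theorem of Bojańczyk, Klin and Lasota [5], on which the learning algorithm of [15] rests. Weighted register automata were introduced by Bojańczyk, Klin and Moerman [6]. Recently, Yaghoubi, Bojańczyk, Lopez and Stefański [18] proved an orbit-finite Fliess theorem. They also showed that functions computed by their constant-communication protocols over infinite alphabets are computed by weighted register automata. Over $N$ symbols, a constant number of transmitted symbols amounts to $O(\log N)$ bits. For invariant languages we reach the same conclusion from arbitrary protocols with almost $N$ bits.

Several ideas come from elsewhere. Gaps between polynomial and exponential growth are known for hereditary classes of finite structures [3], [13]. We expand $f$ in the power-sum basis of symmetric functions in noncommuting variables [16]. We show that the hardest term of this expansion controls the rank, in the spirit of [9]. Our alternating sums resemble the cogs of [6], and forgetting symbols, as in Section 4, is a standard device for FI♯-modules [8]. Lemma 3 is a signed form of Sakamoto's argument that few symbols suffice to test equivalence, and the procedure **Lift** plays the role of his procedure **Cons**.

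Section 2 fixes the definitions. Section 3 proves a lower bound on the rank. Section 4 constructs the automaton and proves the main theorem. Section 5 treats languages and learning, and shows that the results are sharp. Section 6 lists open problems.

## 2 Preliminaries

Let $\hat\Sigma=\{a_1,a_2,\dots\}$ and $\Sigma_N=\{a_1,\dots,a_N\}$. The length of a string $w$ is $|w|$, and $\varepsilon$ is the empty string. Permutations of $\hat\Sigma$ act on strings symbol by symbol. The transposition of $a$ and $b$ is written $(a\,b)$.

Fix a field $K$. A *series* is a function $f:\hat\Sigma^*\to K$. Functions on strings, permutations and concatenation are all extended linearly to formal $K$-combinations of strings.

A finite set $C\subset\hat\Sigma$ *supports* a function $h$ on strings if $h\circ\pi=h$ for every permutation $\pi$ fixing $C$ pointwise. Since strings are finite, it suffices to check this for transpositions of symbols outside $C$. A series is *invariant* if $\emptyset$ supports it. We identify a language with its characteristic series.

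**Definition 1** *The number $\mathrm{rk}_f(N)$, possibly infinite, is the rank of the matrix $(f(uv))_{u,v\in\Sigma_N^*}$.*

This number is nondecreasing in $N$. By [7], [10], it is the least number of states of a $K$-weighted finite automaton computing $f$ on $\Sigma_N^*$.

**Definition 2** *A simple weighted finite-memory automaton (wfma#) with $e$ windows is a tuple $\mathcal A=\langle S,\iota,\rho,\mu,\eta\rangle$. Here $S$ is a finite set of states, $\iota,\eta:S\to K$ are the initial and final weights, $\rho:S\to\{1,\dots,e\}$ is the reassignment, and $\mu:S\times\{1,\dots,e\}\times S\to K$ gives the transition weights.*

A *configuration* consists of a state $s$ and an assignment $\mathbf u\in(\hat\Sigma\cup\{\#\})^e$ in which no symbol of $\hat\Sigma$ is repeated. Suppose that $a$ is read. If window $i$ contains $a$, let $\mathbf u'=\mathbf u$. If no window does, let $i=\rho(s)$ and obtain $\mathbf u'$ by writing $a$ into window $i$. Define

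$$\mathrm{val}(s,\mathbf u,\varepsilon)=\eta(s),\qquad \mathrm{val}(s,\mathbf u,av)=\sum_{s'}\mu(s,i,s')\,\mathrm{val}(s',\mathbf u',v).$$

The automaton *computes* the invariant series $f(w)=\sum_s\iota(s)\,\mathrm{val}(s,\#^e,w)$. Sakamoto's automata are a special case. Counting the configurations over $\Sigma_N$ gives

$$\mathrm{rk}_f(N)\le |S|(N+1)^e. \tag{1}$$

For a partition $G$ of $\{1,\dots,m\}$ and a string $w$ of length $m$, let $[G](w)$ be $1$ if $w$ is constant on each block of $G$, and $0$ otherwise. The *kernel* of $w$ is the coarsest such partition. An invariant series depends only on the kernel, and the matrix of the refinement order on partitions is unitriangular. Hence there are unique $\gamma_G\in K$ such that

$$f(w)=\sum_G\gamma_G\,[G](w)\qquad\text{for all } w\in\hat\Sigma^m.$$

**Definition 3** *A block crosses $i$ if it has an element $\le i$ and an element $>i$. The width of $G$ is the maximum, over $i$, of the number of blocks crossing $i$. Let $\mathrm{wd}_m(f)$ be the largest width of a partition $G$ of $\{1,\dots,m\}$ with $\gamma_G\ne0$, or $0$ if there is none. Let $\mathrm{wd}(f)=\sup_m\mathrm{wd}_m(f)$.*

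## 3 Bounding the rank from below

In this section $f$ is an invariant series. We show that a single term of width $k$ forces a large rank over little more than $2k$ symbols. The difficulty is that the term may have arbitrarily many blocks, and the functions $[G]$ become linearly dependent over a small alphabet.

Fix $|u|=i$ and $|v|=m-i$. Let $B_1,\dots,B_j$ be the blocks of $G$ crossing $i$. For $t\in\hat\Sigma^j$, let $p_G(u,t)=1$ if $u$ is constant on its part of each block of $G$ and has the value $t_l$ on its part of $B_l$ for every $l$. Otherwise let $p_G(u,t)=0$. Define $q_G(v,t)$ in the same way for the suffix. Then

$$f(uv)=\sum_G\gamma_G\sum_t p_G(u,t)\,q_G(v,t). \tag{2}$$

Moreover, $p_G(\pi u,\pi t)=p_G(u,t)$ for every permutation $\pi$, and likewise for $q_G$.

**Definition 4** *A pairing $P$ is a finite set of disjoint two-element subsets of $\hat\Sigma$. Its union is denoted by $[P]$, and*
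$$\Delta_P=\prod_{\{a,b\}\in P}\bigl(1-(a\,b)\bigr).$$

The factors commute. In an expression such as $\Delta_Pu\cdot v$, the operator acts on $u$ only.

**Lemma 1** *We have $p_G(\Delta_Pu,t)=q_G(\Delta_Pv,t)=0$ unless $t$ contains a symbol from every pair of $P$. In particular, if $|uv|=m$ and $|P|>\mathrm{wd}_m(f)$, then $f(\Delta_Pu\cdot v)=f(u\cdot\Delta_Pv)=0$.*

*Proof.* If $t$ avoids $\{a,b\}\in P$, then $p_G((a\,b)u',t)=p_G(u',t)$ for all $u'$, so the terms cancel in pairs. The same holds for $q_G$. The last assertion follows from (2). □

**Lemma 2** *Let $\mathrm{wd}_m(f)=k\ge1$. There are strings $u,v$ with $|uv|=m$ and $3k$ distinct symbols $d_j,d_j',d_j''$ $(1\le j\le k)$ such that*
$$f(\Delta_Pu\cdot\Delta_Qv)\ne0,$$
*where $P=\{\{d_j,d_j'\}\}_j$ and $Q=\{\{d_j,d_j''\}\}_j$.*

*Proof.* Choose $i$ such that some $G$ with $\gamma_G\neq0$ has $k$ blocks crossing $i$. Among these partitions, choose $G_0$ minimal under refinement. Let $uv$ have kernel $G_0$, with $|u|=i$. Let $d_1,\dots,d_k$ be the symbols on the crossing blocks, and let $d_j',d_j''$ be symbols not occurring in $uv$.

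Expand $f(\Delta_Pu\cdot\Delta_Qv)$ by (2). In a nonzero term, $t$ has at most $k$ entries and meets every pair of $P$ and every pair of $Q$. So $t$ is an ordering of $d_1,\dots,d_k$. Every string in $\Delta_Pu$ other than $u$ lacks some $d_j$, and hence $p_G(\Delta_Pu,t)=p_G(u,t)$. Similarly, $q_G(\Delta_Qv,t)=q_G(v,t)$.

Thus a nonzero term has $k$ crossing blocks and $[G](uv)=1$. Such a $G$ refines $G_0$, so it equals $G_0$. The sum is therefore $\gamma_{G_0}\neq0$. □

The strings in Lemma 2 may contain many symbols. The next lemma reduces their number.

**Definition 5** *A function $h:\hat\Sigma^n\to K$ is $k$-narrow if $h(v\cdot\Delta_Rv')=0$ for all strings $v,v'$ with $|vv'|=n$ and all pairings $R$ with $|R|>k$. The string $v$ may be empty.*

Linear combinations of $k$-narrow functions are $k$-narrow. If $h$ is $k$-narrow, then so are $h\circ\pi$ and $v\mapsto h(av)$. By Lemma 1, $f$ is $\mathrm{wd}_m(f)$-narrow on $\hat\Sigma^m$.

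**Lemma 3** *Let $h'$ be $k$-narrow on $\hat\Sigma^n$, and let $h=h'\circ\Delta_P$. Let $\Gamma\supseteq[P]$ be a set of $2k+2$ symbols, and let $C$ be a finite set disjoint from $\Gamma$. If $h\ne0$ and $C\cup[P]$ supports $h$, then $h(v)\ne0$ for some $v\in(C\cup\Gamma)^n$.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial. Since $h\ne0$, narrowness gives $|P|\le k$.

Choose $a$ such that $g(v)=h(av)$ is not identically zero. If $a\notin C\cup\Gamma$, exchange $a$ with a symbol of $\Gamma\setminus[P]$; this leaves $h$ unchanged. So we may assume that $a\in C\cup\Gamma$.

Let $R$ be $P$ without the pair containing $a$, if there is one. Let $E=([P]\cup\{a\})\setminus(C\cup[R])$. Then $|E|\le2$, and $[R]$ and $E$ are disjoint subsets of $\Gamma$. We claim:

$(*)$ $g\ne0$, the set $C\cup[R]\cup E$ supports $g$, and $g=g'\circ\Delta_R$ for some $k$-narrow $g'$.

The first two parts are clear. For the third, put $h''=h'\circ\Delta_{P\setminus R}$ and $g'(v)=h''(av)$. The transpositions in $\Delta_R$ fix $a$, so $g=g'\circ\Delta_R$.

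We now empty $E$ while maintaining $(*)$. Note that $(*)$ implies $|R|\le k$. Take $b\in E$ and $c\in\Gamma\setminus([R]\cup E)$. Such a $c$ exists when $|E|=1$. It also exists when $|E|=2$, since this happens only at the start, with $|R|=|P|-1$.

*Case 1.* Let $g\circ(b\,c)=g$. The transposition $(b\,c)$ and the transpositions outside $C\cup[R]\cup E$ generate all transpositions outside $C\cup[R]\cup(E\setminus\{b\})$. So we may delete $b$ from $E$.

*Case 2.* Let $g\circ(b\,c)\ne g$. Replace $g$ by $g\circ(1-(b\,c))$, add $\{b,c\}$ to $R$, and delete $b$ from $E$. Then $(*)$ still holds.

Once $E$ is empty, the induction hypothesis gives $v\in(C\cup\Gamma)^{n-1}$ with $g(v)\ne0$. This value is a signed sum of values $h(a\cdot\pi v)$, where each $\pi$ moves only symbols of $\Gamma$. One of these values is nonzero. □

**Theorem 1** *Let $\mathrm{wd}_m(f)=k\ge1$ for some $m$. Then, over any field and for every $N\ge2k+2$,*
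$$\mathrm{rk}_f(N)\ \ge\ \binom Nk-2\binom N{k-1}+\binom N{k-2}.$$

*Proof.* Take $u,v,P,Q$ from Lemma 2. Consider $h(v')=f(\Delta_Pu\cdot\Delta_Qv')$ for $|v'|=|v|$. By Lemma 1, $h\circ(1-\tau)=0$ for every transposition $\tau$ outside $[Q]$. Thus $[Q]$ supports $h$. By Lemma 3 with $C=\emptyset$, we may assume that $v$ is a string over a set $\Gamma_Q\supseteq[Q]$ of $2k+2$ symbols.

Reversing all strings preserves invariance and width. So we may next assume that $u$ is a string over a set $\Gamma_P\supseteq[P]$ of $2k+2$ symbols. By (2) and Lemma 1,

$$0\ne\kappa:=f(\Delta_Pu\cdot\Delta_Qv)=\sum_G\gamma_G\sum_{t}p_G(\Delta_Pu,t)\,q_G(\Delta_Qv,t), \tag{3}$$

where $t$ ranges over the orderings of $d_1,\dots,d_k$.

Call a $k$-subset $A$ of $\{1,\dots,N\}$ *balanced* if there are injections $x\mapsto x^-$ and $x\mapsto x^+$ from $A$ into its complement with $x^-<x<x^+$. Fix such injections for each balanced $A=\{x_1<\dots<x_k\}$. Choose permutations $\sigma_A,\sigma_A'$ with $\sigma_A\Gamma_P\subseteq\Sigma_N$, $\sigma_A'\Gamma_Q\subseteq\Sigma_N$, and

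$$\sigma_Ad_j=\sigma_A'd_j=a_{x_j},\qquad \sigma_Ad_j'=a_{x_j^-},\qquad \sigma_A'd_j''=a_{x_j^+}.$$

Put $X_A=\sigma_A\Delta_Pu$ and $Y_A=\sigma_A'\Delta_Qv$. These are combinations of strings over $\Sigma_N$. So the matrix $(f(X_AY_B))$, indexed by balanced sets, has rank at most $\mathrm{rk}_f(N)$. By (2),

$$f(X_AY_B)=\sum_G\gamma_G\sum_tp_G(\Delta_Pu,\sigma_A^{-1}t)\,q_G(\Delta_Qv,\sigma_B'^{-1}t).$$

In a nonzero term, $t$ consists of one symbol from each pair $\{a_{x^-},a_x\}$ with $x\in A$. It also consists of one symbol from each pair $\{a_y,a_{y^+}\}$ with $y\in B$. Hence the sum of the indices in $t$ is at most $\sum A$ and at least $\sum B$.

If $\sum A=\sum B$, the set of these indices must equal both $A$ and $B$. So $f(X_AY_B)\neq0$ implies $\sum B<\sum A$ or $A=B$. For $A=B$, the sum reduces to (3). The matrix is therefore triangular with diagonal $\kappa$, and $\mathrm{rk}_f(N)$ is at least the number of balanced sets.

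To count them, encode $A$ by the path of $N$ unit steps that goes down at the members of $A$ and up elsewhere. It leads from height $0$ to height $H=N-2k$. Suppose that it stays in $[0,H]$. Then every initial and every final segment has at least as many nonmembers as members, so both injections can be chosen greedily.

There are $\binom Nk$ paths. By reflection, $\binom N{k-1}$ of them touch $-1$, and equally many touch $H+1$. Consider the paths that touch $-1$ and later $H+1$. Reflecting the part before the first visit to $-1$ and the part after the last visit to $H+1$ maps them bijectively onto the $\binom N{k-2}$ paths from $-2$ to $H+2$. Inclusion–exclusion now gives the bound. □

With $H=N-2k$, the bound of Theorem 1 equals

$$\binom Nk\,\frac{(H+1)(H+2)-2k}{(N-k+1)(N-k+2)}. \tag{4}$$

## 4 Recognizability by wfma#'s

In Subsections 4.1 and 4.2, $f$ is an invariant series such that $k=\mathrm{wd}(f)$ and $\mathrm{rk}_f(5k+4)$ are finite. We construct a wfma# for $f$. Subsection 4.3 combines this with Theorem 1.

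### 4.1 Procedure Lift

The states will describe prefixes of which all but a few symbols have been forgotten.

**Definition 6** *For a string $u$ and a finite set $C$, let $f_{u,C}(v)=f(\pi u\cdot v)$. Here $\pi$ is a permutation that fixes $C$ pointwise and sends all other symbols of $u$ to symbols not occurring in $v$. Let $W_C$ be the linear span of the series $f_{u,C}$, $u\in\hat\Sigma^*$.*

The kernel of $\pi u\cdot v$ is determined by the kernels of $u$ and $v$ and by the positions of the symbols of $C$. So the definition does not depend on $\pi$. Also, $f_{u,C}(v)$ is unchanged if a permutation fixing $C$ pointwise is applied to $u$ alone or to $v$ alone. In particular, $C$ supports every element of $W_C$.

**Lemma 4** *If $g\in W_C$ and $a\in\hat\Sigma$, then $v\mapsto g(av)$ belongs to $W_{C\cup\{a\}}$.*

*Proof.* Let $g=f_{u,C}$. If $a\notin C$, rename $u$, fixing $C$, so that $a$ does not occur in it. In both cases $f_{u,C}(av)=f_{ua,C\cup\{a\}}(v)$. □

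**Lemma 5** *If $|C|=k+1$, then $W_C\subseteq\sum_{Z\subsetneq C}W_Z$.*

*Proof.* Given $u$ and $v$, rename $u$, fixing $C$, so that it shares only symbols of $C$ with $v$. Let $P$ pair each symbol of $C$ with a new symbol. Lemma 1 gives
$$0=f(\Delta_Pu\cdot v)=\sum_{J\subseteq C}(-1)^{|J|}f_{u,C\setminus J}(v).$$
The renaming changed none of the terms on the right. So the right side vanishes for all $u$ and $v$. □

**Lemma 6** *If $|C|\le k$, then $\dim W_C\le\mathrm{rk}_f(5k+4)$.*

*Proof.* The dimension is the rank of the matrix $M(u,v)=f_{u,C}(v)$. Choose sets $\Gamma,\Gamma'$ of $2k+2$ symbols each, such that $C,\Gamma,\Gamma'$ are pairwise disjoint.

In Definition 6, one $\pi$ serves for any finite list of strings $v$. So Lemma 1 shows that each $g\in W_C$ is $k$-narrow on every $\hat\Sigma^n$. By Lemma 3 with $P=\emptyset$, if $g$ vanishes on $(C\cup\Gamma')^*$, then $g=0$. Restricting the columns of $M$ to $(C\cup\Gamma')^*$ therefore preserves its rank.

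Since $f(\pi u\cdot v)=f(u\cdot\pi^{-1}v)$, reversal of strings exchanges the roles of rows and columns. Hence a combination of columns that vanishes on the rows in $(C\cup\Gamma)^*$ is zero, and we may restrict to these rows as well.

In the remaining matrix, $u$ and $v$ share only symbols of $C$, so $M(u,v)=f(uv)$. At most $5k+4$ symbols occur. □

Let $D=\Sigma_{k+1}$. For each $Y\subsetneq D$, fix a basis of $W_Y$; it is finite by Lemma 6. The procedure **Lift** defines a wfma# $\mathcal A$ with $k+1$ windows.

1. The states are the pairs $(Y,g)$, where $Y\subsetneq D$ and $g$ belongs to the basis of $W_Y$.
2. The reassignment $\rho(Y,g)$ is the least $i$ with $a_i\notin Y$. The final weight is $\eta(Y,g)=g(\varepsilon)$.
3. Since $f=f_{\varepsilon,\emptyset}\in W_\emptyset$, we can write $f=\sum_g\iota(\emptyset,g)\,g$. All other initial weights are $0$.
4. For each state $(Y,g)$ and each $i\le k+1$, use Lemmas 4 and 5 to write
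$$g(a_iv)=\sum_{(Z,h)}\mu\bigl((Y,g),i,(Z,h)\bigr)\,h(v)\qquad\text{for all }v, \tag{5}$$
where the weight is $0$ unless $Z\subseteq Y\cup\{a_i\}$.

### 4.2 Correctness

The symbol $a_j$ serves as a name for the content of window $j$. Call a configuration $((Y,g),\mathbf u)$ *proper* if window $j$ is nonempty for each $a_j\in Y$.

**Lemma 7** *Let $((Y,g),\mathbf u)$ be proper, and let $\pi$ be a permutation with $\pi(\mathbf u[j])=a_j$ for all $a_j\in Y$. Then $\mathrm{val}((Y,g),\mathbf u,v)=g(\pi v)$ for all $v$.*

*Proof.* Since $Y$ supports $g$, the right side does not depend on the choice of $\pi$. We use induction on the length of the input. For $\varepsilon$, the claim is the definition of $\eta$.

On input $av$, let $i$ be the window used for $a$, and let $\mathbf u'$ be the new assignment. By the choice of $\rho$, no window named in $Y$ is overwritten. So we may choose $\pi$ with $\pi(\mathbf u'[j])=a_j$ for every nonempty window $j$ of $\mathbf u'$. In particular, $\pi a=a_i$.

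Each successor $((Z,h),\mathbf u')$ of nonzero weight is proper, because $Z\subseteq Y\cup\{a_i\}$. By the induction hypothesis, its value on $v$ is $h(\pi v)$. By (5), the weighted sum of these values is $g(a_i\cdot\pi v)=g(\pi(av))$. □

**Theorem 2** *The wfma# $\mathcal A$ computes $f$. It has $k+1$ windows and at most $2^{k+1}\mathrm{rk}_f(5k+4)$ states. Moreover, $\mathrm{rk}_f(N)=O(N^k)$.*

*Proof.* The configurations $((\emptyset,g),\#^{k+1})$ are proper, so $\mathcal A$ computes $f$ by Lemma 7. Lemma 6 bounds the number of states.

For $u\in\Sigma_N^*$, the series $v\mapsto f(uv)$ is a combination of the series of proper configurations over $\Sigma_N$. By Lemma 7, each of these is determined by the state and the contents of at most $k$ windows. So there are $O(N^k)$ of them. □

### 4.3 Growth

**Theorem 3** *Let $f\ne0$ be an invariant series over any field. Exactly one of the following holds.*

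*(a) The series $f$ is computed by a wfma#. Its width $k$ is finite, $k+1$ windows suffice, and $\mathrm{rk}_f(N)=\Theta(N^k)$.*

*(b) No wfma# computes $f$. Then $\mathrm{rk}_f(N)/N^c\to\infty$ for every $c$, and $\mathrm{rk}_f(N)\ge2^N/N^2$ for infinitely many $N$.*

*Proof.* If some $\mathrm{rk}_f(N)$ is infinite, then so are all later ones, and (b) holds by (1). Assume that all ranks are finite. Note that, for fixed $k\geq1$, the expression (4) is $\Theta(N^k)$.

Suppose that $k=\mathrm{wd}(f)$ is finite. Theorem 2 gives the automaton and the upper bound. The lower bound follows from Theorem 1 if $k\ge1$, and from $f\ne0$ if $k=0$. So (a) holds.

Suppose that $\mathrm{wd}(f)$ is infinite. Then Theorem 1 applies for infinitely many $k$. Hence $\mathrm{rk}_f$ outgrows every polynomial, and by (1) no wfma# computes $f$.

For each of these $k$, take $H=\lceil2\sqrt k\,\rceil$ and $N=2k+H$. The numerator in (4) is at least $2k$, and the denominator is $O(N^2)$. Since $k=N/2-O(\sqrt N)$, Stirling's formula gives $\binom Nk=\Omega(2^N/\sqrt N)$. Thus $\mathrm{rk}_f(N)=\Omega(2^N/N^{3/2})$ along these $N$, and (b) follows. □

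The exponent in (a) is the exact amount of memory needed. A weighted register automaton [6] with $e$ registers has $O(N^e)$ configurations over $\Sigma_N$, so $e\ge k$. By Lemma 7, our automaton carries at most $k$ relevant symbols from one step to the next.

The theorem also extends to series with constants, which arise from nonempty initial assignments. Suppose that $\Sigma_j$ supports $f$ and that $\mathrm{rk}_f(N)=O(\beta^N)$ for some $1<\beta<2$. For distinct $c_1,\dots,c_j$, put $f'(c_1\cdots c_jw)=f(\pi w)$, where $\pi c_l=a_l$ for all $l$. Let $f'$ vanish on all other strings. Then $f'$ is invariant. Grouping the rows by their first $j$ symbols gives
$$\mathrm{rk}_{f'}(N)\le(N+1)^j(\mathrm{rk}_f(N)+1).$$
So a wfma# computes $f'$, and after reading $a_1\cdots a_j$ it computes $f$.

## 5 Languages and learnability

Beimel et al. [4] showed that a series of rank $n$ over $N$ symbols can be learned from value and equivalence queries. The number of queries and field operations is polynomial in $n$, $N$ and the length of the longest counterexample. Together with Theorem 3, this answers the question of the introduction.

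**Corollary 1** *Let $f$ be invariant. If a wfma# computes $f$, its restriction to $\Sigma_N$ is learnable at a cost polynomial in $N$ and the counterexample length. Otherwise, for infinitely many $N$, no algorithm can output a weighted finite automaton for this restriction in fewer than $2^N/N^2$ steps.*

Let $\mathcal W_K$ be the class of languages computed by wfma#'s over $K$. For a language $L$, put $L_N=L\cap\Sigma_N^*$.

**Corollary 2** *An invariant language $L$ belongs to $\mathcal W_{\mathbb Q}$ if one of the following conditions holds for all large $N$.*

1. *$L_N$ has an unambiguous finite automaton with fewer than $2^N/N^2$ states.*
2. *Two parties holding $u,v\in\Sigma_N^*$ can decide whether $uv\in L$ by a deterministic protocol with fewer than $N-2\log_2N$ bits.*
3. *$L_N$ has a nondeterministic automaton with $n$ states and at most $\alpha$ accepting runs per string, where $\binom{n+\alpha}{\alpha}<2^N/N^2$.*
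4. *Both $L_N$ and its complement have nondeterministic automata with $2^{o(\sqrt N)}$ states.*

*Proof.* By Theorem 3, it suffices to show that $\mathrm{rk}_L(N)<2^N/N^2$ for all large $N$.

In case 1, the automaton is a weighted automaton for $L_N$.

In case 2, a protocol with $c$ bits partitions the Hankel matrix into at most $2^c$ constant rectangles. So the rank is at most $2^c$ [14].

In case 3, the number of accepting runs on $uv$ is a scalar product $x(u)\cdot y(v)$ in $\mathbb Q^n$. By interpolation on $\{0,\dots,\alpha\}$, each column of the Hankel matrix is a polynomial of degree at most $\alpha$ in $x(u)$. These polynomials form a space of dimension $\binom{n+\alpha}{\alpha}$.

In case 4, automata with $n_1$ and $n_0$ states cover the ones and the zeros of the matrix by $n_1$ and $n_0$ rectangles. Such covers yield a deterministic protocol with $O((1+\log n_0)(1+\log n_1))$ bits [1]. This is $o(N)$, so case 2 applies. □

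The rank of a matrix of zeros and ones depends only on the characteristic of the field. By Theorem 3, so does $\mathcal W_K$. We write $\mathcal W_0$ and $\mathcal W_p$ accordingly. To compare these classes we use the following result.

**Proposition 1 (Gopalan, Lovett and Shpilka [11]).** *For distinct primes $p,q$ and every $k$, there is a number $n_0$ such that every Boolean function of degree at most $k$ over both $\mathbb F_p$ and $\mathbb F_q$ depends on at most $n_0$ variables.*

**Theorem 4** *For all distinct primes $p$ and $q$, we have $\mathcal W_p\cap\mathcal W_q=\mathcal W_0$ and $\mathcal W_0\ne\mathcal W_p$.*

*Proof.* Reduction modulo a prime does not increase rank. So $\mathcal W_0\subseteq\mathcal W_p\cap\mathcal W_q$ by Theorem 3.

Conversely, let $L\in\mathcal W_p\cap\mathcal W_q$, and let $k$ bound its width over both fields. Fix $u,v$ and a pairing $P$. For $J\subseteq P$, let $\tau_J$ be the product of the transpositions in $J$. Consider the Boolean function $\varphi(J)=L(\tau_Ju\cdot v)$ of $|P|$ variables. In its multilinear polynomial, the coefficient of the monomial $J$ is $\pm L(\Delta_Ju\cdot v)$.

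By Lemma 1, $\varphi$ has degree at most $k$ over both fields. So it depends on at most $n_0$ variables, and $L(\Delta_Pu\cdot v)=0$ over $\mathbb Q$ whenever $|P|>n_0$. By Lemma 2, the width of $L$ over $\mathbb Q$ is at most $n_0$. Each Hankel matrix has finite rank over $\mathbb F_p$, hence finitely many distinct rows, hence finite rank over $\mathbb Q$. Theorem 2 gives $L\in\mathcal W_0$.

For the last claim, let $\nu(w)$ be the number of distinct symbols in $w$, and let $L=\{w: p\mid\nu(w)\}$. The number $\nu(uv)$ is $\nu(u)+\nu(v)$ minus the number of shared symbols, so $\mathrm{rk}_\nu(N)\le N+2$. Over $\mathbb F_p$ we have $L=1-\nu^{p-1}$, whose rank is polynomial in $N$. Thus $L\in\mathcal W_p$.

Now take $u=v=a_1\cdots a_n$ and pair $a_j$ with $a_{n+j}$ for $j\le n$. Then $\varphi(J)=1$ exactly when $p\mid n+|J|$. If $L$ had finite width $k$ over $\mathbb Q$, then by Lemma 1 this function of $|J|\in\{0,\dots,n\}$ would have vanishing differences of order $k+1$. It would be a polynomial of degree at most $k$. For large $n$ it is nonzero and has more than $k$ zeros, a contradiction. □

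We finish with three examples that show the limits of these results.

**Example 1.** Let $L$ consist of the strings in which every symbol occurs an even number of times. After repeated rows and columns are removed, its Hankel matrix over $\Sigma_N$ is the identity matrix of order $2^N$. So the bound in Theorem 3(b) cannot be raised above $2^N$, over any field.

**Example 2.** For an infinite set $X$ of natural numbers, let $L^X$ consist of the strings that have no repeated symbol and whose length is in $X$. For $m\in X$, Möbius inversion shows that every partition into blocks of size at most two has coefficient $\pm1$. So $\mathrm{wd}_m(L^X)=\lfloor m/2\rfloor$, and $L^X$ falls under (b) over every field.

If $m<m'$ are consecutive elements of $X$ and $N=m'-1$, then $\mathrm{rk}_{L^X}(N)\le(N+1)^m$. For a sufficiently sparse $X$, this is at most $N^{\log\log N}$. So "infinitely many $N$" in (b) cannot be replaced by "all large $N$".

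**Example 3.** The complement of $L^X$ also falls under (b). Yet its restriction to $\Sigma_N$ has a nondeterministic automaton with $4N+1$ states and at most $N+1$ accepting runs per string. For each symbol, three states check deterministically that it occurs at least twice. A path of $N+1$ further states accepts the lengths in $X$ up to $N$. Longer strings always contain a repetition.

For automata with $O(N)$ states, condition 3 of Corollary 2 allows $\delta N$ accepting runs for some constant $\delta>0$. So that condition is optimal up to a constant factor. Moreover, there are uncountably many sets $X$ and only countably many finite-memory automata. Hence nondeterministic automata of linear size for all restrictions do not guarantee even a nondeterministic finite-memory automaton.

## 6 Concluding remarks

Sakamoto measured the cost of learning over an infinite alphabet by the size of a finite restriction. We have shown that, for weighted automata, this measure determines the model. An invariant series has restrictions of subexponential size exactly when a weighted finite-memory automaton computes it. The size is then $\Theta(N^k)$, where $k$ is the number of symbols to be remembered.

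Corollary 2 produces a weighted automaton even when the given finite automata are unambiguous. We have not proved that it can be replaced by an unambiguous register automaton that may guess symbols. By case 2 of the corollary, a proof that every language in $\mathcal W_0$ has such an automaton would settle the conjecture of [18] that protocols can be simulated by unambiguous register automata.

Two quantitative questions also remain. The best threshold in Theorem 3(b) lies between $\Omega(2^N/N^{3/2})$ and $2^N$. And we do not know whether $2^{o(\sqrt N)}$ in Corollary 2 can be replaced by $2^{o(N)}$.
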